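\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\CD}{{\sc Competitive Diffusion}}
\newcommand{\NOR}{\mathrm{NOR}}
\spnewtheorem{clm}{Claim}{\itshape}{\rmfamily}

\begin{document}

\title{Equilibrium Existence in Competitive Diffusion:
W[P]-Completeness in the Number of Players and
NP-Completeness on Unweighted Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the competitive diffusion game, each of $\kappa$ players places a seed on a
vertex of a graph. The seeds spread along the edges at equal speed, and each
player tries to capture as many vertices as possible. We study the problem of
deciding whether the game has a pure Nash equilibrium, which Ito \emph{et al.}
proved W[1]-hard for the parameter $\kappa$. We first show that the problem is
W[P]-complete for this parameter, even on unweighted graphs. We then show that it
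is NP-complete, and W[2]-hard for the parameter $\kappa$, on unweighted trees of
maximum degree three. The earlier hardness result for forests used negative
weights and weights written in binary. Our reductions also bound the running time
on $n$-vertex graphs. Under the Strong Exponential Time Hypothesis, general
unweighted graphs admit no $O(n^{\kappa-3-\varepsilon})$-time algorithm for any
fixed $\kappa\ge 5$ and $\varepsilon>0$. Under the Exponential Time Hypothesis,
the trees above admit no $f(\kappa)n^{o(\kappa)}$-time algorithm for any
computable $f$.
\end{abstract}

\section{Introduction}

When rival firms promote their products by word of mouth, the value of a first
customer depends on whom the competitors approach. Alon \emph{et al.}~\cite{AFPT}
introduced the \emph{competitive diffusion game} as a model of this situation. The
game need not have a stable outcome, and so it is natural to ask how hard it is to
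recognize the networks that have one. We begin with the rules.

A game $(\kappa,G)$ consists of $\kappa$ players and an undirected graph
$G=(V,E)$. At time $0$, every player chooses a vertex, called her \emph{seed}. A
vertex chosen by exactly one player is \emph{dominated} by that player, and a
vertex chosen by several players is \emph{neutral}. All other vertices are
\emph{undecided}. At each time $t\ge1$, every undecided vertex looks at its
neighbors that were dominated by time $t-1$. If these belong to exactly one player,
that player dominates the vertex. If they belong to two or more players, the vertex
becomes neutral. Dominated and neutral vertices never change, and neutral vertices
pass nothing on.

The vector $\vec{s}$ of seeds is a \emph{strategy profile}. The \emph{region} of a
player is the set of vertices she eventually dominates, and her \emph{utility} is
its size. (In the weighted game of~\cite{Ito}, it is the total weight of the
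region.) A profile is a \emph{(pure) Nash equilibrium} if no player can increase
her utility by moving her own seed. The problem {\CD} asks whether a given game has
a Nash equilibrium.

Most work on the game concerns the existence of equilibria in particular graph
classes. Small and Mason~\cite{SM} showed that every tree has an equilibrium for
two players, and that this fails for more players. Bulteau \emph{et al.}~\cite{BFT}
and Enomoto \emph{et al.}~\cite{Enomoto} characterized the paths that have an
equilibrium for a given number of players. Fukuzono \emph{et al.}~\cite{FHKO}
studied two players on chordal and related graphs, and Boehmer
\emph{et al.}~\cite{Boehmer} studied two players on temporal graphs.

On the computational side, Etesami and Ba\c{s}ar~\cite{EB} proved {\CD} NP-hard,
building on the work of D\"urr and Thang~\cite{DT} on Voronoi games. The strongest
hardness results we know of are due to Ito \emph{et al.}~\cite{Ito}. They proved
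that the problem is W[1]-hard on unweighted graphs when parameterized by $\kappa$.
They also proved it NP-complete on series-parallel graphs with nonnegative integer
weights, and on forests with arbitrary integer weights. The last two reductions
start from {\sc Partition}, so they give no hardness for small weights.

In this paper, we obtain the following two results.
\begin{description}
\item[(i)] Parameterized by $\kappa$, {\CD} is W[P]-complete, even on unweighted
graphs (Theorem~\ref{thm:WP}).
\item[(ii)] On unweighted trees of maximum degree three, {\CD} is NP-complete, and
it is W[2]-hard when parameterized by $\kappa$ (Theorem~\ref{thm:tree}).
\end{description}
Result (i) determines the parameterized complexity of the problem, and implies
W[$t$]-hardness for every $t$. Result (ii) strengthens all three hardness results
of~\cite{Ito} at once, where series-parallel is read as having no $K_4$ minor. Its
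degree bound is optimal unless $\mathrm{P}=\mathrm{NP}$, because forests of
unweighted paths can be handled in quadratic time~\cite{Ito}. We also derive lower
bounds on the running time under the Exponential Time Hypothesis (ETH) and its
strong form (SETH)~\cite{IP}. For trees, the exact parameterized class remains
open: we prove only W[2]-hardness and membership in W[P].

Our reductions use several known devices. Pendant vertices simulate weights, as
in~\cite{DT}. From~\cite{Ito} we take the heavy hub adjacent to all useful seeds,
the pair of adjacent players who hold each other in place, and the plan of showing
that every equilibrium has a standard form. The encoding of $k$ choices by
$k\log n$ bits goes back to Abrahamson \emph{et al.}~\cite{ADF}. Letting two
players play matching pennies unless a circuit is satisfied is familiar from
succinctly represented games~\cite{SV}. The new ingredients are a simulation of
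circuits by neutral vertices, and an encoding of a zero-sum covering game by the
positions at which regions meet in a tree.

Section~\ref{sec:complexity} gives the two reductions. The appendices contain the
proofs that all equilibria are standard, and the computation of the regions in the
tree.

\section{Complexity of {\CD}}\label{sec:complexity}

We treat general graphs in Section~\ref{ssec:graphs} and trees in
Section~\ref{ssec:trees}. The notation of each construction is local to its
subsection. Both rely on the following lemma, whose part (b) is Observation~1
of~\cite{BFT}.

\begin{lemma}\label{lem:basic}
The following hold for every strategy profile.
\begin{description}
\item[(a)] If a player dominates $v$ at time $t$, then her region contains a path
of length $t$ from her seed to $v$. Hence regions are connected, and in a tree $t$
is the distance from her seed to $v$.
\item[(b)] If the seed of $p$ is at distance $d$ from $v$, and the seed of every
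other player is farther from $v$, then $p$ dominates $v$ at time $d$.
\item[(c)] Let $uv$ be an edge of a tree $T$, and let $T_u$ be the component of
$T-v$ containing $u$. Suppose that, among the players with seeds in $T_u$, the
player $q$ is strictly nearest to $u$. If a player $p\ne q$ dominates $v$, then the
seed of $p$ is strictly closer to $v$ than the seed of $q$.
\end{description}
\end{lemma}
\begin{proof}
(a) If $t\ge1$, the player dominates a neighbor of $v$ by time $t-1$. She does so
exactly at time $t-1$, since otherwise $v$ would be decided before time $t$. Now
use induction.

(b) The case $d=0$ is clear. For $d\ge1$, induction shows that $p$ dominates the
predecessor of $v$ on a shortest path at time $d-1$. By (a), $v$ is undecided
before time $d$, and no other player dominates a neighbor of $v$ by time $d-1$.

(c) Let $t$ and $d$ be the distances to $v$ from the seeds of $p$ and $q$, and
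suppose that $t\ge d$. By (a), $v$ is dominated at time $t$. Until then, $T_u$
evolves as if the rest of the tree were absent. By (b), $q$ dominates $u$ at time
$d-1\le t-1$, so $p$ cannot dominate $v$ at time $t$. \qed
\end{proof}

A player who moves to another player's seed obtains utility $0$. When verifying an
equilibrium, we therefore consider only moves to vertices that are not seeds. After
such a move, the player dominates a neighbor of another player's seed only if she
has chosen that neighbor. (The seeds are distinct in all equilibria that we
construct.)

\subsection{Unweighted Graphs}\label{ssec:graphs}

This subsection is devoted to the following theorem.

\begin{theorem}\label{thm:WP}
{\CD} on unweighted graphs is W[P]-complete when parameterized by the number
$\kappa$ of players. Moreover, assuming SETH, it cannot be solved on $n$-vertex
graphs in time $O(n^{\kappa-3-\varepsilon})$ for any fixed $\kappa\ge5$ and
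$\varepsilon>0$.
\end{theorem}

For fixed $\kappa$, simulating all $n^\kappa$ profiles solves the problem in time
$O(n^{\kappa+2})$. The exponent in the theorem is therefore optimal up to an
additive constant.

A problem with parameter $\kappa$ is in W[P] if it has a nondeterministic
fixed-parameter algorithm that guesses $O(f(\kappa)\log n)$ bits, for a computable
$f$~\cite{FG}. For {\CD}, we guess the $\kappa$ seeds and simulate the game for
this profile and for each of the at most $\kappa n$ moves. This proves membership,
also for weighted graphs.

For hardness, let $C$ be a Boolean circuit whose variables form $k\ge1$ blocks of
$b\ge1$ bits each. Let $|C|$ be its number of nodes and wires. We construct a graph
$G_C$ such that $(k+3,G_C)$ has a Nash equilibrium if and only if $C$ is
satisfiable.

\smallskip\noindent
[Construction of $G_C$]

Add two blocks, numbered $k+1$ and $k+2$, which consist of single bits $y_1$ and
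$y_2$. For $j\in[k+2]=\{1,\dots,k+2\}$, let $X_j$ be the set of assignments to
block $j$. Define
\[
f_1=\bigl(C\wedge(y_1=0)\bigr)\vee\bigl(\neg C\wedge(y_1=y_2)\bigr),
\qquad f_2=(y_1\ne y_2).
\]

We first build a circuit $D$ with layers $L_1,\dots,L_d$. The layer $L_1$ consists
of all positive and negative literals. For $t\ge2$, every node of $L_t$ is the NOR
of one or two nodes of $L_{t-1}$.

By De Morgan's laws, $\neg f_1$ and $f_2$ can be computed from the literals by
$O(|C|)$ binary AND and OR gates. We process these gates in topological order and
add two layers for each, using
\[
u\vee v=\NOR(\NOR(u,v)),\qquad u\wedge v=\NOR(\NOR(u),\NOR(v)).
\]
All earlier values are carried along by $u=\NOR(\NOR(u))$. One last layer negates
$\neg f_1$. Thus $f_1$ is computed by a node $o_1$ in an even layer, and $f_2$ by a
node $o_2$ in an odd layer other than $L_1$. The number $g$ of nodes of $D$ is
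$O(|C|^2)$.

The graph $G_C$ is obtained in five steps.
\begin{enumerate}
\item Create \emph{centers} $h_0,h_1,\dots,h_{k+2}$. For every $j\in[k+2]$, make
each element of $X_j$ a vertex, called an \emph{option}, and join it to $h_0$ and
$h_j$.
\item Add the nodes of $D$ as vertices and its wires as edges. Join each literal to
$h_0$ and to every option of its block that makes it false.
\item For $i\in\{1,2\}$, add a path $c_{i,1},\dots,c_{i,d}$, and join $c_{i,1}$ to
both options in $X_{k+i}$. For $2\le t\le d$, join every node of $L_t$ to
$c_{1,t-1}$ if $t$ is even, and to $c_{2,t-1}$ if $t$ is odd.
\item Attach $g+1$ leaves to each of $o_1$ and $o_2$.
\item Let $H$ be the number of vertices created so far. Attach $3H$ leaves to $h_0$
and $H$ leaves to every other center. Let $S_j$ be the \emph{star} formed by $h_j$
and these leaves.
\end{enumerate}
The size of $G_C$ and the time needed to construct it are $2^b|C|^{O(1)}$.

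\smallskip
Fewer than $H$ vertices lie outside the stars. Since regions are connected, we have
the following bounds.
\begin{description}
\item[($*$)] A player who dominates no center has utility less than $H$. A player
who dominates exactly one center, and not $h_0$, has utility at most $2H$.
\end{description}

We call a profile \emph{standard} if the players can be named
$p_0,\dots,p_{k+2}$ so that
\begin{description}
\item[(A.1)] $p_0$ chooses $h_0$; and
\item[(A.2)] $p_j$ chooses an option in $X_j$, for every $j\in[k+2]$.
\end{description}
A standard profile assigns values to all variables. The next lemma shows that the
diffusion evaluates $D$ on this assignment. We write $U_j$ for the utility of
$p_j$.

\begin{lemma}\label{lem:circuit}
In a standard profile, $U_0>3H$ and $U_j=H+2$ for $j\in[k]$. For $i\in\{1,2\}$, we
have $U_{k+i}>H+2+d+g$ if and only if $f_i$ is true.
\end{lemma}
\begin{proof}
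At time $1$, the player $p_0$ dominates the leaves of $S_0$ and all unchosen
options. At the same time, $p_j$ dominates $h_j$ for $j\in[k+2]$, and $p_{k+i}$
dominates $c_{i,1}$. A literal is adjacent to a chosen option exactly when it is
false. Hence $p_0$ dominates the true literals, and the false ones become neutral.
It follows that, for $j\in[k]$, the region of $p_j$ consists of her seed and $S_j$.

Assign $L_1$ to $p_0$, the even layers to $p_{k+1}$, and the remaining odd layers
to $p_{k+2}$. We claim that at time $t$ the player $p_{k+i}$ dominates $c_{i,t}$,
the player assigned to $L_t$ dominates its true nodes, and its false nodes become
neutral. We have just checked this for $t=1$.

Let $t\ge2$. The vertices of $L_t\cup\{c_{1,t},c_{2,t}\}$ are at distance $t$ from
the set of seeds. They are thus undecided before time $t$, and only their neighbors
at distance $t-1$ affect them at time $t$. For $c_{i,t}$, the only such neighbor is
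$c_{i,t-1}$. For a node of $L_t$, these neighbors are its inputs and one vertex
$c_{i,t-1}$, which is dominated by the player assigned to $L_t$. A false input is
neutral, and a true input is dominated by a different player. So the player
assigned to $L_t$ dominates the node if all its inputs are false, and the node
becomes neutral otherwise. This proves the claim.

Consequently, the region of $p_{k+i}$ consists of her seed, the star $S_{k+i}$, her
path of $d$ vertices, at most $g$ nodes of $D$, and, exactly when $f_i$ is true,
the $g+1$ leaves at $o_i$. \qed
\end{proof}

We first turn a satisfying assignment into an equilibrium.

\begin{lemma}\label{lem:WPsuff}
If $C$ is satisfiable, then $(k+3,G_C)$ has a Nash equilibrium.
\end{lemma}
\begin{proof}
Take the standard profile in which $p_1,\dots,p_k$ choose a satisfying assignment,
$y_1=0$ and $y_2=1$. Then $f_1$ and $f_2$ are true. There are three kinds of moves.

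\smallskip\noindent
(i) \emph{$p_0$ moves.}
Every center is adjacent to the seed of another player. Hence $p_0$ dominates at
most one center after the move, and not $h_0$. By ($*$), she obtains at most $2H$.

\smallskip\noindent
(ii) \emph{$p_j$, $j\ge1$, moves within $X_j$.}
The profile remains standard. If $j\le k$, her utility does not change. If $j=k+i$,
then $f_i$ becomes false, and her utility decreases by Lemma~\ref{lem:circuit}.

\smallskip\noindent
(iii) \emph{$p_j$, $j\ge1$, moves to a vertex $v\notin X_j$.}
All options are adjacent to $h_0$, so she dominates no option except possibly $v$.
If $v\in S_0$, she obtains at most $1$. If $v\in S_i$ with $i\ge1$, her region lies
in $S_i$. Otherwise, she could reach a center $h_i$ only if $v\in X_i$. But then
$i\ne j$, and $h_i$ is adjacent to the seed of $p_i$, so she dominates no center.
In each case she obtains at most $H+1$, while she had at least $H+2$. \qed
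\end{proof}

The converse rests on the following proposition, proved in Appendix~\ref{app:WP}.

\begin{proposition}\label{prop:WP}
Every Nash equilibrium of $(k+3,G_C)$ is standard.
\end{proposition}

\begin{lemma}\label{lem:WPnec}
If $(k+3,G_C)$ has a Nash equilibrium, then $C$ is satisfiable.
\end{lemma}
\begin{proof}
The equilibrium is standard by Proposition~\ref{prop:WP}. Suppose that its
assignment does not satisfy $C$. Then $f_1$ says that $y_1=y_2$, and $f_2$ says
that $y_1\ne y_2$. One of them, say $f_i$, is false, and $p_{k+i}$ makes it true by
moving to her other option. By Lemma~\ref{lem:circuit} her utility increases, a
contradiction. \qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:WP}.}
It is W[P]-complete, with parameter $k$, to decide whether a circuit $C'$ with
$\nu\ge2$ variables has a satisfying assignment with exactly $k$
ones~\cite{ADF,FG}. Let $b=\lceil\log_2\nu\rceil$. Let $C$ check that its $k$
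blocks name distinct variables of $C'$, and that $C'$ accepts when exactly these
variables are true. Since $2^b<2\nu$, the graph $G_C$ can be built in polynomial
time. Lemmas~\ref{lem:WPsuff} and~\ref{lem:WPnec} now give W[P]-hardness.

SETH implies that, for every $\delta>0$, satisfiability of CNF formulas $F$ with
$\nu$ variables cannot be decided in time $2^{(1-\delta)\nu}|F|^{O(1)}$. Fix
$k=\kappa-3\ge2$ and, without loss of generality, $\varepsilon<1$. Pad the
variables of $F$ to $k$ blocks of $\lceil\nu/k\rceil$ bits. Then $G_F$ is built in
time $2^{\nu/k}|F|^{O(1)}$. An $O(n^{k-\varepsilon})$-time algorithm for $\kappa$
players would thus decide $F$ in time $2^{(1-\varepsilon/k)\nu}|F|^{O(1)}$. \qed

\subsection{Unweighted Trees of Maximum Degree Three}\label{ssec:trees}

We now show that hardness needs neither cycles, weights nor large degrees.

\begin{theorem}\label{thm:tree}
On unweighted trees of maximum degree three, {\CD} is NP-complete, and it is
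W[2]-hard when parameterized by the number $\kappa$ of players. Assuming ETH, it
cannot be solved on such trees with $n$ vertices in time $f(\kappa)n^{o(\kappa)}$
for any computable function $f$.
\end{theorem}

The problem is in NP. Indeed, if $\kappa\ge n$, any profile in which every vertex
is a seed is an equilibrium. Otherwise a profile is a short certificate, which can
be checked by simulation.

We reduce from {\sc Dominating Set}. The input is a graph on the vertex set $[\nu]$
and an integer $k\in[\nu]$. The question is whether there are $u_1,\dots,u_k$ whose
closed neighborhoods $N[u_1],\dots,N[u_k]$ cover $[\nu]$. This problem is
NP-complete~\cite{GJ} and W[2]-complete with parameter $k$~\cite{FG}. Under ETH, it
has no $f(k)\nu^{o(k)}$-time algorithm~\cite{CHKX}. We construct a tree $T$ for
$\kappa=3(k+1)$ players.

\smallskip\noindent
{\bf Idea and definitions.}

The tree has $k+1$ legs. At the far end of each leg, two players hold each other in
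place, and a third player slides along the leg. On the legs $1,\dots,k$, the
positions of the sliding players name $u_1,\dots,u_k$. The sliding player on leg
$0$ has a border with each of them, and her position names a vertex to be tested.
She can gain by moving exactly when some vertex is uncovered.

We first describe the payoffs that the tree will realize. Let
\[
r=(\nu+1)^2,\qquad \rho=2r,\qquad I=\{0,1,\dots,\rho-1\}.
\]
Encode $u\in[\nu]$ by $\sigma(u)=r+(\nu+1)u$, so that $r<\sigma(u)<\rho$. Define
$\alpha:\{0,\dots,2\rho\}\to\{0,1\}$ and $\beta,\gamma:I\to\{0,1\}$ by
\begin{align*}
\alpha(z)=0&\iff z=\rho+e-(\nu+1)u\text{ for some $u\in[\nu]$ and $e\in N[u]$},\\
\beta(x)=0&\iff x=\sigma(u)\text{ for some $u\in[\nu]$},\\
\gamma(y)=0&\iff y=r+e\text{ for some $e\in[\nu]$}.
\end{align*}
For $x,y\in I$ and $\vec{x}=(x_0,\dots,x_k)\in I^{k+1}$, let
\[
\varphi(y,x)=\alpha(\rho+y-x)+\beta(x),\qquad
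\Phi(\vec{x})=\sum_{j=1}^k\varphi(x_0,x_j)-\gamma(x_0).
\]
The values of $\varphi$ are nonnegative integers, and $\varphi(y,\sigma(u))\le1$.
For $0\le e\le\nu$, the number $e-(\nu+1)u$ determines both $e$ and $u$. Hence, for
$0\le e\le\nu$,
\begin{equation}\label{eq:code}
\varphi(r+e,x)=0\iff x=\sigma(u)\text{ for some $u$ with $e\in N[u]$}.
\end{equation}
In particular, $\varphi(r,x)\ge1$ for every $x\in I$.

\smallskip\noindent
[Construction of $T$]

Let $\ell_0=2\rho$, and let $\ell_j=4\rho+k+1$ for $j\in[k]$. For $0\le j\le k$,
\emph{leg $j$} is a path $v_{j,0},\dots,v_{j,\ell_j}$, and $z$ is the \emph{depth}
of $v_{j,z}$. To connect the legs, take a path $v_{0,0},c_1,\dots,c_k$, and link
$c_j$ to $v_{j,0}$ by a path of length $k-j$; thus $c_k=v_{k,0}$. These connecting
paths form the \emph{joint}. Every vertex of the joint is within distance $k$ of
$v_{0,0}$, and $v_{1,0},\dots,v_{k,0}$ are at distance exactly $k$. The legs and
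the joint form the \emph{skeleton}.

On each leg we mark the three vertices
\[
m_j=v_{j,\ell_j-2\rho},\qquad h_j=v_{j,\ell_j-\rho},\qquad a_j=v_{j,\ell_j}.
\]
The \emph{window} $W_j$ consists of the vertices of leg $j$ strictly between $m_j$
and $a_j$. Unmarked skeleton vertices are \emph{ordinary}. For $j\in[k]$,
$z\in[2\rho]$ and $y\in[\rho-1]$, set
\begin{align*}
w(v_{j,z})&=2+\alpha(z)-\alpha(z-1),\\
w(v_{j,\ell_j-y})&=2+\beta(y)-\beta(y-1),\\
w(v_{0,\ell_0-y})&=2k+\gamma(y)-\gamma(y-1).
\end{align*}
Set $w(v)=1$ for all other ordinary vertices. All these numbers are positive. Let
$M$ be their sum, and let
\[
\Lambda=(\kappa+1)M+\kappa,\qquad H=\Lambda+1.
\]

A \emph{tail} at $v$ is a path of new vertices whose first vertex is joined to $v$.
We obtain $T$ from the skeleton by attaching
\begin{itemize}
\item a tail of $w(v)-1$ vertices at each ordinary vertex $v$ with $w(v)>1$;
\item a tail of $M$ vertices at each $m_j$;
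\item a tail of $H$ vertices at each $h_j$; and
\item two tails of $H+M$ vertices each at each $a_j$.
\end{itemize}
The $\kappa$ tails of the last two kinds are \emph{long}. The tree $T$ has maximum
degree three, and it has exactly $\kappa H+\Lambda$ vertices. Since $M=O(k\nu^2)$,
this number is $O(k^3\nu^2)$.

\smallskip
The \emph{bundle} of a skeleton vertex $v$ consists of $v$ and its tails, and the
vertices of this bundle are \emph{based} at $v$. We call a profile \emph{standard}
if
\begin{description}
\item[(B.1)] each $a_j$ is the seed of exactly one player;
\item[(B.2)] for each $j$, exactly one player, denoted by $p_j$, has her seed based
in $W_j$; and
\item[(B.3)] the seeds of all players other than $p_0,\dots,p_k$ are based in
$\{a_0,\dots,a_k\}$.
\end{description}
In a standard profile, let $D_j\in[2\rho-1]$ be the distance from $a_j$ to the base
of the seed of $p_j$. The \emph{index} of the profile is the vector
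$\vec{x}\in I^{k+1}$ with $x_j=\lfloor D_j/2\rfloor$. We say that $p_j$ is
\emph{aligned} if her seed is $v_{j,\ell_j-1-2x_j}$. For every $y\in I$, the player
$p_j$ can move to $v_{j,\ell_j-1-2y}$. The profile then remains standard, $x_j$
becomes $y$, and she is aligned.

For $\vec{x}\in I^{k+1}$ and $j\in[k]$, let $b_j=\rho+x_0-x_j\in[2\rho-1]$. We
define the following disjoint sets.
\begin{itemize}
\item $R_0(\vec{x})$ is the union of the bundles of the vertices of the joint, of
$v_{0,z}$ for $z<\ell_0-x_0$, and of $v_{j,z}$ for $j\in[k]$ and $z\le b_j$.
\item For $j\in[k]$, $R_j(\vec{x})$ is the union of the bundles of $v_{j,z}$ for
$b_j<z<\ell_j-x_j$.
\end{itemize}
Each $R_j(\vec{x})$ contains the bundles of $m_j$ and $h_j$. The next lemma, proved
in Appendix~\ref{app:regions}, relates the game to $\Phi$.

\begin{lemma}\label{lem:regions}
Consider a standard profile with index $\vec{x}$.
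\begin{description}
\item[(1)] The regions of $p_0,\dots,p_k$ lie in
$R_0(\vec{x})\cup\dots\cup R_k(\vec{x})$.
\item[(2)] If $p_j$ is aligned, then her region contains $R_j(\vec{x})$.
\item[(3)] If $\vec{x}'\in I^{k+1}$ agrees with $\vec{x}$ outside coordinate $j$,
then
\[
|R_j(\vec{x}')|-|R_j(\vec{x})|=
\begin{cases}
\Phi(\vec{x}')-\Phi(\vec{x})&\text{if }j=0,\\
\varphi(x_0,x_j)-\varphi(x_0,x'_j)&\text{if }j\in[k].
\end{cases}
\]
\end{description}
\end{lemma}

The following lemma keeps the sliding players inside their windows.

\begin{lemma}\label{lem:window}
Suppose that $a_j$ is the seed of exactly one player, and that a different player
$p$ dominates $h_j$. If no player other than $p$ has a seed based strictly between
$h_j$ and $a_j$, then the seed of $p$ is based in $W_j$.
\end{lemma}
\begin{proof}
We may assume that the seed of $p$ is not based strictly between $h_j$ and $a_j$
either. Apply Lemma~\ref{lem:basic}(c) with $v=h_j$, with $u$ its neighbor toward
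$a_j$, and with $q$ the player at $a_j$. It shows that the seed of $p$, and hence
its base, is at distance less than $\rho$ from $h_j$. \qed
\end{proof}

We can now prove the two directions of the reduction.

\begin{lemma}\label{lem:treesuff}
If $N[u_1]\cup\dots\cup N[u_k]=[\nu]$, then $(\kappa,T)$ has a Nash equilibrium.
\end{lemma}
\begin{proof}
Let $\vec{x}=(r,\sigma(u_1),\dots,\sigma(u_k))$.

\smallskip\noindent
{\bf The strategy profile $\vec{s}^*$}: For each $0\le j\le k$, one player chooses
$a_j$, one chooses the first vertex of a tail at $a_j$, and $p_j$ chooses
$v_{j,\ell_j-1-2x_j}$.

\smallskip
This profile is standard with index $\vec{x}$, and every $p_j$ is aligned. Since
$x_j\ge r$, the seed of $p_j$ lies strictly between $m_j$ and $h_j$. Every player
has utility at least $H+M$. Indeed, the two players based at $a_j$ dominate one
tail each, and $p_j$ dominates $R_j(\vec{x})$ by Lemma~\ref{lem:regions}(2).

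Suppose that a player $q$ moves. She then dominates no $a_j$, because $a_j$ is
either the seed of another player or adjacent to one. There are three cases.

\smallskip\noindent
(i) \emph{$q$ dominates no $h_j$.}
Her region lies in one long tail or avoids all long tails. Its size is at most
$\max\{H+M,\Lambda\}=H+M$.

\smallskip\noindent
(ii) \emph{$q$ dominates some $h_j$, and $q\ne p_j$.}
Her region is based strictly between the seed of $p_j$ and $a_j$. This part of $T$
consists of the bundle of $h_j$, of size $H+1$, and ordinary bundles of total size
at most $M-1$. Again she obtains at most $H+M$.

\smallskip\noindent
(iii) \emph{$q=p_j$, and she dominates $h_j$.}
By Lemma~\ref{lem:window}, the new profile is standard. Its index $\vec{x}'$ agrees
with $\vec{x}$ outside coordinate $j$, and every $p_i$ with $i\ne j$ is still
aligned. By Lemma~\ref{lem:regions}(1) and (2), the new region of $p_j$ lies in
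$R_j(\vec{x}')$. It suffices to show that $|R_j(\vec{x}')|\le|R_j(\vec{x})|$, for
which we use Lemma~\ref{lem:regions}(3).

If $j\in[k]$, then $\varphi(r,x_j)=1\le\varphi(r,x'_j)$, as required. If $j=0$,
then $\Phi(\vec{x})=k-1$, and each of the $k$ terms $\varphi(x'_0,x_i)$ is at most
$1$. When $x'_0=r+e$ with $e\in[\nu]$, one of these terms is $0$
by~\eqref{eq:code}, because $e$ is covered. For every other $x'_0$, we have
$\gamma(x'_0)=1$. In both cases $\Phi(\vec{x}')\le k-1$. \qed
\end{proof}

For the converse we use the following proposition, proved in
Appendix~\ref{app:tree}.

\begin{proposition}\label{prop:tree}
Every Nash equilibrium of $(\kappa,T)$ is standard.
\end{proposition}

\begin{lemma}\label{lem:treenec}
If $(\kappa,T)$ has a Nash equilibrium, then $[\nu]$ is covered by at most $k$
closed neighborhoods.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:tree}, the equilibrium is standard. Let $\vec{x}$ be its
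index, and let $U_j$ be the utility of $p_j$. The players need not be aligned. We
get around this by adding up their equilibrium conditions, in the manner of
Nikaid\^o and Isoda~\cite{NI}.

Take any $y_0,\dots,y_k\in I$, and let $\vec{x}^{j}$ be $\vec{x}$ with $x_j$
replaced by $y_j$. By Lemma~\ref{lem:regions}(2), $p_j$ can obtain at least
$|R_j(\vec{x}^{j})|$ by choosing $v_{j,\ell_j-1-2y_j}$. Together with
Lemma~\ref{lem:regions}(1), this gives
\[
\sum_{j=0}^k|R_j(\vec{x}^{j})|\le\sum_{j=0}^kU_j\le\sum_{j=0}^k|R_j(\vec{x})|.
\]
By Lemma~\ref{lem:regions}(3), the first sum minus the last equals
\[
\Phi(y_0,x_1,\dots,x_k)-\Phi(\vec{x})
+\sum_{j=1}^k\bigl(\varphi(x_0,x_j)-\varphi(x_0,y_j)\bigr).
\]
The sum in this expression is $\Phi(\vec{x})-\Phi(x_0,y_1,\dots,y_k)$. Therefore
\begin{equation}\label{eq:saddle}
\Phi(y_0,x_1,\dots,x_k)\le\Phi(x_0,y_1,\dots,y_k).
\end{equation}

We choose $y_1,\dots,y_k$ so that the right-hand side is at most $k-1$. If
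$x_0=r+u$ with $u\in[\nu]$, we set them all to $\sigma(u)$, and the right-hand side
is $0$ by~\eqref{eq:code}. Otherwise $\gamma(x_0)=1$, and we set them all to
$\sigma(1)$.

Now let $e\in[\nu]$ be arbitrary, and put $y_0=r+e$. Then~\eqref{eq:saddle} yields
$\sum_{j=1}^k\varphi(r+e,x_j)\le k-1$, so one of the terms is $0$.
By~\eqref{eq:code}, some $x_j$ with $j\in[k]$ equals $\sigma(u)$ for a vertex $u$
with $e\in N[u]$. Hence the closed neighborhoods of the at most $k$ vertices $u$
with $\sigma(u)\in\{x_1,\dots,x_k\}$ cover $[\nu]$. \qed
\end{proof}

The tree $T$ is built in polynomial time, and $\kappa=3(k+1)$ is linear in $k$.
Lemmas~\ref{lem:treesuff} and~\ref{lem:treenec} therefore transfer all three
hardness results for {\sc Dominating Set} to {\CD}. This proves
Theorem~\ref{thm:tree}.

\appendix

\section{Proof of Proposition~\ref{prop:WP}}\label{app:WP}

Fix a Nash equilibrium of $(k+3,G_C)$. We prove three claims about it.

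\begin{clm}
Every player dominates exactly one center.
\end{clm}
\begin{proof}
For each player, one of the $k+3$ stars contains no seed of the other $k+2$
players. Choosing its center gives her at least $H+1$. By ($*$), every player thus
dominates a center, and there are as many centers as players. \qed
\end{proof}

Let $p_j$ be the player who dominates $h_j$.

\begin{clm}
The equilibrium satisfies (A.1).
\end{clm}
\begin{proof}
A player other than $p_0$ with a seed in $S_0$ would dominate no center, so there
is no such player. If $p_0$ does not choose $h_0$, then $p_1$ can move to $h_0$ and
obtain at least $3H$. By ($*$), she now has at most $2H$, a contradiction. \qed
\end{proof}

\begin{clm}
The equilibrium satisfies (A.2).
\end{clm}
\begin{proof}
Let $j\ge1$. All options are adjacent to the seed $h_0$, so $p_j$ dominates no
option except possibly her seed. Her region is connected and contains $h_j$, and
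hence her seed lies in $X_j\cup S_j$. As this holds for every $j$, no other seed
lies in $X_j\cup S_j$. If her seed were in $S_j$, she would have at most $H+1$. By
Lemma~\ref{lem:basic}(b), moving to $X_j$ would give her at least $H+2$. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:regions}}\label{app:regions}

\noindent\emph{Proof for (1)}:
The vertices outside $\bigcup_iR_i(\vec{x})$ are those based at some $v_{j,z}$ with
$z\ge\ell_j-x_j$. Since $D_j\ge\max\{1,2x_j\}>x_j$, the seeds of $p_0,\dots,p_k$
are not among them. By connectivity, it suffices to show that none of these players
dominates $v=v_{j,\ell_j-x_j}$, for any $j$.

If $x_j=0$, then $v=a_j$ is another player's seed. Let $x_j\ge1$. The seed of $p_j$
is at distance at least $D_j-x_j\ge x_j$ from $v$. For $i\ne j$, the path from the
seed of $p_i$ to $v$ passes through $m_j$, so its length is at least
$2\rho-x_j>x_j$. The player at $a_j$ is at distance $x_j$ from $v$, and all seeds
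in her component of $T-v$ are based at $a_j$. Lemma~\ref{lem:basic}(c) now gives
the assertion.

\smallskip\noindent\emph{Proof for (2)}:
Let $d_i=\ell_i-1-2x_i$. Every seed is based on a leg, and on leg $i$ its base has
depth at least $d_i$. From the definitions we obtain
\begin{align}
d_i&=d_0+k+2b_i+1&&\text{for }i\in[k],\label{eq:border}\\
|z-d_i|&<\ell_i-z&&\text{for $0\le i\le k$ and $0\le z<\ell_i-x_i$}.
\label{eq:anchor}
\end{align}
Let $p_j$ be aligned, so that her seed is $v_{j,d_j}$. No other player has a seed
in $R_j(\vec{x})$, because this set avoids every $a_i$ and every $W_i$ with
$i\ne j$. By Lemma~\ref{lem:basic}(b), it is thus enough to show that $p_j$ is
strictly nearest to every skeleton vertex of $R_j(\vec{x})$.

Let $j=0$. The seed of $p_0$ is within distance $d_0+k$ of every vertex of the
joint. Seeds based on a leg $i\ge1$ are at distance at least $d_i>d_0+k$ from the
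joint, and the seeds based at $a_0$ lie behind hers. So she is strictly nearest to
every vertex of the joint. For a vertex on leg $i$, this rules out all competitors
based on other legs, since their paths pass through $v_{i,0}$. On leg $0$, the
remaining competitors are based at $a_0$, and~\eqref{eq:anchor} rules them out. For
$v_{i,z}$ with $i\ge1$ and $z\le b_i$, the competitors on leg $i$ are at distance
at least $d_i-z$. By~\eqref{eq:border}, this exceeds her distance $d_0+k+z$.

Let $j\ge1$ and $b_j<z<\ell_j-x_j$. The distance from $p_j$ to $v_{j,z}$ is
$|z-d_j|$. Seeds based at $a_j$ are farther by~\eqref{eq:anchor}. Seeds based on
other legs are at distance at least $d_0+k$ from $v_{j,0}$, and hence at least
$d_0+k+z$ from $v_{j,z}$. By~\eqref{eq:border} and $z\ge b_j+1$, this exceeds
$|z-d_j|$.

\smallskip\noindent\emph{Proof for (3)}:
The bundle of an ordinary vertex $v$ has $w(v)$ vertices, and the sums of $w$ along
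the legs telescope. Write $\doteq$ for equality up to an additive constant that
does not depend on $\vec{x}$. For $j\in[k]$,
\[
|R_j(\vec{x})|\doteq-\bigl(2b_j+\alpha(b_j)\bigr)-\bigl(2x_j+\beta(x_j)\bigr)
\doteq-\varphi(x_0,x_j)-2x_0.
\]
Similarly,
\begin{align*}
|R_0(\vec{x})|&\doteq\sum_{j=1}^k\bigl(2b_j+\alpha(b_j)\bigr)
-\bigl(2kx_0+\gamma(x_0)\bigr)\\
&\doteq\Phi(\vec{x})-\sum_{j=1}^k\bigl(2x_j+\beta(x_j)\bigr).
\end{align*}
Taking differences proves (3). \qed

\section{Proof of Proposition~\ref{prop:tree}}\label{app:tree}

Fix a Nash equilibrium of $(\kappa,T)$. A player \emph{owns} a long tail if she
dominates at least $H$ of its vertices. She is \emph{trapped} in the tail if it
contains her whole region.

\begin{clm}\label{clm:own}
Every player has utility at least $H$ and owns exactly one long tail. Every long
tail has exactly one owner.
\end{clm}
\begin{proof}
For each player, one of the $\kappa$ long tails contains no seed of another player.
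She can obtain this whole tail by choosing its first vertex, so her utility is at
least $H$. In particular, the seeds are distinct. Since $T$ has $\kappa H+\Lambda$
vertices, every utility is at most $H+\Lambda<2H$, and fewer than $H$ vertices are
left undominated.

Let $P$ be a long tail at $v$. If a player is trapped in $P$, she owns it.
Otherwise, every player who dominates a vertex of $P$ also dominates $v$. Such a
player exists, because $|P|\ge H$, and she is unique. No one competes with her in
$P$, so she dominates all of it.

Thus every long tail has an owner. The owner is unique because $|P|<2H$, and no
player owns two long tails because all utilities are less than $2H$. There are as
many long tails as players, and the claim follows. \qed
\end{proof}

Hence a player trapped in a long tail is its owner. Moreover, the owner of a long
tail at $v$ is either trapped in it or dominates $v$.

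\begin{clm}\label{clm:trap}
If $q$ is trapped in a long tail $P$ at $v$, then another player has her seed in
$P\cup\{v\}$.
\end{clm}
\begin{proof}
Otherwise $q$ could move to $v$ and obtain all of $P\cup\{v\}$. \qed
\end{proof}

\begin{clm}
The equilibrium satisfies (B.1).
\end{clm}
\begin{proof}
The seeds are distinct, so it suffices to show that $a_j$ is a seed. Suppose that
it is not. The two tails at $a_j$ have different owners, and one of them, say $q$,
does not dominate $a_j$. She is trapped in her tail $P$. By Claim~\ref{clm:trap},
another player $p$ has her seed in $P$. Since $p$ does not own $P$, she is not
trapped in it, and so she dominates $a_j$. Also, $q$ has utility less than
$|P|=H+M$.

The other tail $P'$ at $a_j$ must contain a seed, as otherwise $q$ could obtain
$H+M$ by moving to its first vertex. Every player with a seed in $P'$ is trapped
there, because $p$ dominates $a_j$. So there is exactly one such player, and no
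other seed lies in $P'\cup\{a_j\}$. This contradicts Claim~\ref{clm:trap}. \qed
\end{proof}

Let $p_j$ be the owner of the tail at $h_j$. Every player other than
$p_0,\dots,p_k$ owns a tail at some $a_i$. She is either trapped in that tail or
has chosen $a_i$, so her seed is based at $a_i$. The following claim therefore
gives both (B.2) and (B.3), and completes the proof.

\begin{clm}
For every $j$, the seed of $p_j$ is based in $W_j$.
\end{clm}
\begin{proof}
We first show, for every $j$, that the seed of $p_j$ is based in $W_j$ or equals
$a_j$. If $p_j$ is trapped in her tail, her seed is based at $h_j\in W_j$.
Otherwise she dominates $h_j$. Another player with a seed based strictly between
$h_j$ and $a_j$ would then be cut off from all long tails, contrary to
Claim~\ref{clm:own}. Hence Lemma~\ref{lem:window} applies, unless the seed of $p_j$
is $a_j$.

Suppose now that $p_j$ chooses $a_j$. An owner $q$ of a tail at $a_j$ is then
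trapped, and has utility at most $H+M$. Let $q$ move to $v_{j,\ell_j-1}$, which is
at distance $2\rho-1$ from $m_j$. Every other seed is based at $a_j$, or in
$W_i\cup\{a_i\}$ for some $i\ne j$. All these vertices are at distance at least
$2\rho$ from $m_j$, since $m_1,\dots,m_k$ have depth greater than $2\rho$. By
Lemma~\ref{lem:basic}, $q$ dominates $m_j$, and also $h_j$, which lies on the way.
The tails at these two vertices contain no seed, so she dominates them as well. She
thus obtains more than $H+M$, a contradiction. \qed
\end{proof}

\end{document}
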